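\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent\textbf{Proof:}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cdf}{\mathrm{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Spectrum of Compact Random Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compact random feature maps (CRAFTMaps) approximate a polynomial kernel by drawing $D$ random features and projecting them down to $E$ dimensions. They were motivated by an experiment: most eigenvalues of an ordinary random feature map fall well below those of the kernel, and the detour through $\R^D$ lifts them. In this work we determine the spectrum of a CRAFTMap with a uniformly random orthogonal down projection, on an arbitrary data set. Its regularized log-determinant is given, up to $O(\sqrt E)$, by a variational formula in which $D$ enters only through the choice of a mean: geometric for $D=E$, arithmetic for $D=\infty$, and the Hal\'asz--Sz\'ekely mean in between. The proof needs only a fourth moment bound, and not the usual concentration of quadratic forms, which fails for these features. We deduce that, to leading order, enlarging $D$ never hurts and strictly reduces any deficiency relative to a Gaussian projection. For Gaussian weights we show that the ratio $D/E$ needed at degree $r$ has a sharp threshold at $(2.074\ldots)^r$, exponentially below the $3^r$ of fourth moment analyses.
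\end{abstract}

\section{Introduction}

Kernel methods see $n$ data points through their Gram matrix $K$, whose eigenvalues govern how much a regularized learner can fit. Random feature maps~\cite{rahimi} replace $K$ by the Gram matrix of a moderate number of explicit features. For polynomial kernels, each feature is a product of random linear forms~\cite{kar}.

Hamid, Xiao, Gittens and DeCoste~\cite{hamid} plotted the logarithms of the sorted eigenvalues of such a map (the \emph{log-scree plot}) and found the curve far below that of $K$. They called this \emph{rank deficiency}. Their remedy, the CRAFTMap, generates $D$ features and randomly projects them to $E<D$ dimensions, and it visibly raises the curve. Their theory, however, bounds the error in individual kernel entries. It does not explain the plot, since entrywise errors of order $E^{-1/2}$ are compatible with very different spectra once $n$ is comparable to $E$.

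This leaves a natural question: what is the curve? In particular, do the up and down projections improve it on every data set, and how large does $D$ have to be? Let $\hat K$ be the Gram matrix of the CRAFTMap, and let $z\in\R^n$ hold the values of one random feature on the data. We show that
\[
\log\det\Big(I+\frac{\hat K}{\lambda}\Big)=\min_{B\succ0}\Big\{E\log M_{E/D}\Big(1+\frac{z\T Bz}{\lambda E}\Big)+\tr B-\log\det B-n\Big\}+O(\sqrt E)
\]
for fixed degree and $\lambda\gtrsim\tr K/E$ (Theorem~\ref{thm:main}). The error is uniform in the data, their number, their dimension, and $D$. As $\lambda$ varies, the formula determines the limiting distribution of the eigenvalues. Here $M_p$ is the Hal\'asz--Sz\'ekely mean of a random variable. Ordinary random features correspond to the geometric mean $M_1$, and a Gaussian projection of the exact kernel space corresponds to the arithmetic mean $M_0$. The removable part of rank deficiency is therefore a gap in the inequality between these two means, and it shrinks monotonically as $D$ grows (Theorem~\ref{thm:gain}).

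We then ask how much up projection closes the gap at high degree $r$. Let $\gamma$ be Euler's constant, and put
\[
h=2-\gamma-\log2,\qquad \sigma^2=\pi^2/2-4,\qquad\text{so that } e^h=2.074\ldots
\]
Suppose the weights are Gaussian and $\log(D/E)=hr+\zeta\sigma\sqrt r$. We prove that on every data set the log-determinant is asymptotically at least that of a Gaussian projection of the shrunken kernel $\cdf(\zeta)K$, where $\cdf$ is the standard normal distribution function. On some data sets it is no larger (Theorem~\ref{thm:threshold}).

\section{Related Work}

Randomized maps for polynomial kernels~\cite{kar,pham} have mostly been analyzed through embedding guarantees. Ahle et al.~\cite{ahle} showed that real product features need about $3^r$ coordinates, up to other factors, to preserve a norm with high probability, and avoided this cost with a tree of sketches. Complex weights lower the base to $2$~\cite{wacker}. Subspace embeddings with product features are studied in~\cite{beretta}, and $O(3^rn)$ real Gaussian features are known to dominate a constant multiple of $K$~\cite{camano}. These results give conditions under which the distortion is bounded, but do not compute it.

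Exact spectra are the subject of random matrix theory. The Marchenko--Pastur law~\cite{mp} applies when the quadratic forms $z\T Az$ concentrate~\cite{baizhou}, and this condition is necessary if the law is to hold for all projections of an isotropic $z$~\cite{yaskov}. Concentration of quadratic forms also underlies dimension-free results on random features~\cite{dlm} and recent local laws~\cite{fan,ma}. It has been relaxed to allow one random radius per vector~\cite{elkaroui,xie}, or a separate covariance for each vector~\cite{louart}. Product features can have many independent radii (\S\ref{ss:limits}). With Gaussian weights one may condition on $r-1$ factors to obtain separate covariances, but the prediction is then a system of $D$ equations with random coefficients. None of these results includes a down projection.

Our work draws on several existing ideas. The effect of a uniformly random projection on a given spectrum is known asymptotically as free compression~\cite{nica}. We obtain a finite form of it from the means of Hal\'asz and Sz\'ekely~\cite{hs} and the inequalities of Bochi, Iommi and Ponce~\cite{bip}. Our fixed point equation has the form of a regularized $M$-estimator of scatter~\cite{maronna}, and contraction arguments for such equations appear in~\cite{sra}. We use the approach of~\cite{km} to lower tails, and leave-one-out estimates in the spirit of~\cite{derezinski}. For a single point, our threshold is the known entropy threshold for sums of random products and for importance sampling~\cite{cranston,chatterjee}.

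\section{The Spectrum of Compact Random Feature Maps}

We first fix the model and show why the classical prediction fails for it. We then define the variational formula, bound its error, and use it to measure the gain from down projection.

\subsection{Preliminaries}

Let $z\in\R^n$ be a random vector with $\Ex zz\T=K$, and let $Z\in\R^{D\times n}$ have independent rows $z_1,\dots,z_D$ distributed as $z$. For $E\le D$, let $Q\in\R^{E\times D}$ be independent of $Z$ and uniform among matrices with orthonormal rows. The Gram matrices after the up and the down projection are
\[
K_D=\frac1DZ\T Z,\qquad \hat K=\frac1EZ\T Q\T QZ .
\]
When $D=E$ the two coincide, and we have an ordinary random feature map. For $\lambda>0$ put
\[
L=\log\det(I+\hat K/\lambda),\qquad p=\frac ED,\qquad \tau=\frac{\tr K}{\lambda E}.
\]
Thus $L$ is a smoothed version of the area that lies below the log-scree plot and above the level $\log\lambda$. As a function of $\lambda$ it determines the plot. For unit vectors $\tr K=n$, so $\tau$ is bounded when $n=O(E)$ and $\lambda$ is fixed.

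Throughout, $C$ denotes absolute constants, $|\cdot|$ the Euclidean norm, and $\|\cdot\|_k$ the $L^k$ norm of a random variable. Our only assumption in this section is that for some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
\Ex\ip zv^4\le\kappa\,(v\T Kv)^2\qquad\text{for all }v\in\R^n.
\end{equation}
Diagonalizing $A$ and using the triangle inequality in $L^2$, this gives
\begin{equation}\label{eq:quad}
\|z\T Az\|_2\le\sqrt\kappa\,\tr(AK)\qquad\text{for all }A\succeq0.
\end{equation}

The \emph{product feature} for the kernel $\ip xy^r$ on points $x_1,\dots,x_n$ has entries $\prod_{j=1}^r\ip{\omega_j}{x_k}$, where the $\omega_j$ are independent standard Gaussian or Rademacher vectors. It is a linear image of $\omega_1\otimes\dots\otimes\omega_r$, which satisfies \eqref{eq:kappa} with $\kappa=3^r$. This standard fact follows by induction from $\Ex\ip{\omega_r}a^4\le3|a|^4$ and \eqref{eq:quad}. For $(\ip xy+c)^r$ with $c\ge0$, the map of~\cite{kar,hamid} picks degree $j$ with probability $2^{-j-1}$ and reweights accordingly. Conditioning on $j$ gives $\kappa\le\max_{j\le r}2^{j+1}3^j=2\cdot6^r$. In both cases $\kappa$ does not depend on the data.

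We use symmetrization, contraction, the bounded differences inequality and the Efron--Stein inequality as in~\cite{blm}. The last is used in the form $\Var X\le\sum_i\Ex(X-X_i)^2$, where $X_i$ does not depend on the $i$th input.

\subsection{Limitations of the Marchenko--Pastur Prediction}\label{ss:limits}

Take Gaussian weights, orthonormal vectors $e_0,\dots,e_n$, and the cluster of unit vectors
\begin{equation}\label{eq:cluster}
x_k=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_k,\qquad K=(1-\rho^r)I+\rho^r\mathbf 1\mathbf 1\T .
\end{equation}
Given $g_j=\ip{\omega_j}{e_0}$ for $j\le r$, the entries of $z$ are independent and identically distributed. Their second moment and variance are
\[
W_\rho=\prod_{j=1}^r(\rho g_j^2+1-\rho),\qquad V=W_\rho-\rho^r\prod_{j=1}^rg_j^2 .
\]
If $\Pi=I-\mathbf 1\mathbf 1\T/n$, then $z\T\Pi z/n\to V$ in $L^1$. For $r\ge2$ and $0<\rho<1$ this limit is random, so quadratic forms do not concentrate. Several clusters in orthogonal subspaces produce several independent copies of $V$, so one random radius does not describe $z$ either.

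\subsection{Spectra using Symmetric Means}

For $0<p\le1$ and $w>-1$ let $\varphi_p(w)=p^{-1}\log(1+pw)$, and let $\varphi_0(w)=w$. Following~\cite{bip}, the Hal\'asz--Sz\'ekely mean of an integrable random variable $Y\ge1$ is defined by
\begin{equation}\label{eq:hs}
\log M_p(Y)=\inf_{y>0}\big\{\log y+\Ex\varphi_p(Y/y-1)\big\}.
\end{equation}
We have $M_0(Y)=\Ex Y$ and $M_1(Y)=\exp\Ex\log Y$. The derivative of the objective is $y^{-1}(1-\Ex[Y/(pY+(1-p)y)])$. It is nonpositive for $y\le1$ and, by Jensen's inequality, nonnegative for $y\ge\Ex Y$. So the infimum is attained in $[1,\Ex Y]$. The substitution $\eta=1/(p+(1-p)y)$ gives, for $q\ge0$,
\begin{equation}\label{eq:eta}
\log M_p(1+q)=\min_{0<\eta\le1}\big\{\psi_p(\eta)+\Ex\varphi_p(\eta q)\big\},\qquad
\psi_p(\eta)=-\log\eta-\frac{1-p}p\log\frac{1-p\eta}{1-p}.
\end{equation}
This also holds at the endpoints, with $\psi_0(\eta)=\eta-1-\log\eta$ and $\psi_1(\eta)=-\log\eta$. It shows that $\log M_p(1+q)$ is nonnegative, increasing in $q$, and $1$-Lipschitz in $q\in L^1$. From $x/(1+x)\le\log(1+x)\le x$ we get
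\begin{equation}\label{eq:psi}
\psi_0\le\psi_p\le\psi_0+p .
\end{equation}

We need one result on these means~\cite[Theorem 3.4 and Lemma 3.5]{bip}. If $Y$ is uniform on a list $y_1,\dots,y_D$ and $p=E/D$, then
\begin{equation}\label{eq:bip}
M_p(Y)^E\le\binom DE^{-1}\sum_{|S|=E}\ \prod_{i\in S}y_i\le3\sqrt E\,M_p(Y)^E .
\end{equation}

Let $J(B)=\tr B-\log\det B-n$. This function is nonnegative, has compact sublevel sets in the positive definite cone, and satisfies
\begin{equation}\label{eq:J}
\min_{B\succ0}\{\tr(AB)+J(B)\}=\log\det(I+A)\qquad(A\succeq0).
\end{equation}
Our prediction for $L$ is
\begin{equation}\label{eq:Phi}
\Phi_p=\min_{B\succ0}\Big\{E\log M_p\Big(1+\frac{z\T Bz}{\lambda E}\Big)+J(B)\Big\},\qquad 0\le p\le1 .
\end{equation}
The minimum is attained at some $B\preceq I$, since lowering to $1$ the eigenvalues that exceed $1$ increases neither term.

\subsection{Error Bounds for the Prediction}

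We first remove the down projection. This step does not use \eqref{eq:kappa}.

\begin{lemma}\label{lem:down}
Let $f(\eta)=\log\det(I+\eta K_D/\lambda)$ and $\Psi=\min_{0<\eta\le1}\{E\psi_p(\eta)+\Ex f(\eta)\}$. Then
\[
\Ex|L-\Psi|\le C(1+\tau)\sqrt E .
\]
\end{lemma}

\begin{pf}
Fix $Z$, and let $A=ZZ\T/(\lambda E)$ have eigenvalues $a_1,\dots,a_D$. Then $e^L=\det(Q(I+A)Q\T)$. By rotation invariance we may take $A$ diagonal. The squared $E\times E$ minors of $Q$ sum to one and have equal means. So by the Cauchy--Binet formula, $\Ex_Qe^L$ is the middle term of \eqref{eq:bip} with $y_i=1+a_i$. Since $\sum_i\log(1+p\eta a_i)=f(\eta)$, \eqref{eq:eta} and \eqref{eq:bip} give
\[
0\le\log\Ex_Qe^L-\min_{0<\eta\le1}\{E\psi_p(\eta)+f(\eta)\}\le\log(3\sqrt E).
\]

With $X=QA^{1/2}$, the gradient of $Q\mapsto\log\det(I+QAQ\T)$ is $2(I+XX\T)^{-1}XA^{1/2}$. The operator norm of $(I+XX\T)^{-1}X$ is at most $1/2$, so the map is $\sqrt{\tr A}$-Lipschitz in the Frobenius norm. For $E<D$, the matrix $Q$ consists of $E$ rows of a uniform element of $SO(D)$, on which a $\Lambda$-Lipschitz function is subgaussian with variance proxy $C\Lambda^2/D$~\cite[Chapter 5]{meckes}. For $E=D$, $L$ does not depend on $Q$. In both cases
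\[
\Ex_Q\big|L-\log\Ex_Qe^L\big|\le C(1+\tr A/D),
\]
and $\Ex\tr A/D=\tau$.

It remains to replace $f$ by $\Ex f$. Let $u_i=\sqrt{\eta/(\lambda D)}\,z_i$ and $R=(I+\sum_iu_iu_i\T)^{-1}$, so that $\eta f'(\eta)=\tr(I-R)$. By the Sherman--Morrison formula, deleting $u_i$ changes this trace by at most $\min(1,|u_i|^2)\le|u_i|$. The Efron--Stein inequality gives $\Var(\eta f'(\eta))\le D\,\Ex|u_1|^2=\eta\tau E$. As $f(0)=0$,
\[
\Ex\sup_{0<\eta\le1}|f(\eta)-\Ex f(\eta)|\le\int_0^1\sqrt{\tau E/\eta}\,d\eta=2\sqrt{\tau E}.
\]
Adding the three estimates proves the lemma.
\end{pf}

We now compute $\Ex f(\eta)$. Let $u,u_1,u_2,\dots$ be independent copies of a fixed multiple of $z$, and put
\[
\Sigma=\Ex uu\T,\qquad s=\tr\Sigma,\qquad\beta=\kappa(1+s),\qquad R_t=\Big(I+\sum_{i\le t}u_iu_i\T\Big)^{-1}.
\]
For $B\succ0$ and integers $t\ge0$ define
\[
\Gamma(B)=\Ex\frac{uu\T}{1+u\T Bu},\qquad T_t(B)=(I+t\Gamma(B))^{-1},
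\]
\[
F(t)=\min_{B\succ0}\{t\,\Ex\log(1+u\T Bu)+J(B)\}.
\]
The set $\mathcal B=\{B:0\prec B\preceq I\}$ is complete in the Thompson metric $d(A,B)=\min\{\theta\ge0:e^{-\theta}B\preceq A\preceq e^\theta B\}$. On $\mathcal B$ we have $\|A-B\|_{\rm op}\le d(A,B)$.

\begin{lemma}\label{lem:fixed}
For $A,B\in\mathcal B$ we have $\Sigma/\beta\preceq\Gamma(B)\preceq\Sigma$ and
\[
d(T_t(A),T_t(B))\le(1-1/\beta)\,d(A,B).
\]
The unique fixed point $B_t\in\mathcal B$ of $T_t$ is the unique minimizer in the definition of $F(t)$.
\end{lemma}

\begin{pf}
Fix $v$ with $v\T\Sigma v=1$. For $x\in[0,1]$ let $q_x=(u\T Au)^{1-x}(u\T Bu)^x\le|u|^2$ and $\mu(x)=\Ex[\ip uv^2/(1+q_x)]\le1$. By Cauchy--Schwarz and \eqref{eq:quad},
\[
1\le\mu(x)\,\Ex\big[\ip uv^2(1+|u|^2)\big]\le\mu(x)(1+\kappa s)\le\beta\mu(x).
\]
This proves the first claim. With $\theta=d(A,B)$ we have $|\partial_xq_x|\le\theta q_x$, so Cauchy--Schwarz also gives
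\[
|\mu'|\le\theta\Big(\mu-\Ex\frac{\ip uv^2}{(1+q_x)^2}\Big)\le\theta(\mu-\mu^2)\le\theta(1-1/\beta)\mu .
\]
Hence $\Gamma(A)$ and $\Gamma(B)$ are within a factor $e^{(1-1/\beta)\theta}$ of each other. Scaling by $t$, adding $I$ and inverting preserve this relation, so $T_t$ is a contraction of $\mathcal B$. Finally, a minimizer exists and satisfies $t\Gamma(B)+I-B^{-1}=0$. It therefore lies in $\mathcal B$ and is fixed by $T_t$.
\end{pf}

The next lemma is what replaces concentration of quadratic forms. The form $u\T R_tu$ may fluctuate with $u$, but for given $u$ it hardly depends on the other samples.

\begin{lemma}\label{lem:resolvent}
For $t\ge1$,
\[
\|u\T(R_t-\Ex R_t)u\|_2\le\frac{C\kappa s\beta^2}{\sqrt t},\qquad\|\Ex R_t-B_{t+1}\|_{\rm op}\le\frac{C\beta^7}{\sqrt t}.
\]
\end{lemma}

\begin{pf}
\emph{Step 1.} Let $\nu_t=\|\Sigma^{1/2}R_t\Sigma^{1/2}\|_{\rm op}\le s$. We claim that
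\begin{equation}\label{eq:nu}
\|\nu_t\|_4\le C\beta^2/(t+1)\qquad(t\ge0).
\end{equation}
This is clear for $t=0$. For $t\ge1$ let $\chi(x)=\min(x^2,\kappa)$, which is $2\sqrt\kappa$-Lipschitz, and let
\[
\mathcal V=\Big\{v:v\T\Sigma v=1,\ |v|^2\le\frac t{256\beta}\Big\},\qquad
S=\sup_{v\in\mathcal V\cup\{0\}}\Big\{\Ex\chi(\ip uv)-\frac1t\sum_{i\le t}\chi(\ip{u_i}v)\Big\}.
\]
Since $\chi(x)\ge x^2-x^4/(4\kappa)$, we have $\Ex\chi(\ip uv)\ge3/4$ on $\mathcal V$. Symmetrization and contraction give
\[
\Ex S\le4\sqrt\kappa\,\sqrt{t/(256\beta)}\,\sqrt{s/t}\le1/4 .
\]
By bounded differences, $S\le1/2$ except with probability $e^{-t/(8\kappa^2)}$. When $S\le1/2$, every $v$ with $v\T\Sigma v=1$ has either $|v|^2>t/(256\beta)$ or $\sum_{i\le t}\ip{u_i}v^2\ge t/4$. Then $R_t^{-1}\succeq t\Sigma/(256\beta)$. So $\|\nu_t\|_4\le256\beta/t+se^{-t/(32\kappa^2)}$, which implies \eqref{eq:nu}.

\emph{Step 2.} Write $R=R_t$, $\bar R=\Ex R_t$, $q=u\T Ru$ and $\bar q=u\T\bar Ru$. Deleting $u_t$ changes $q$ by at most $(u\T R_{t-1}u_t)^2$. We apply the Efron--Stein inequality conditionally on $u$, then \eqref{eq:kappa} in $u$ and \eqref{eq:quad} in $u_t$:
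\[
\Ex(q-\bar q)^2\le t\,\Ex(u\T R_{t-1}u_t)^4\le t\kappa^2\,\Ex\big[\tr(R_{t-1}\Sigma R_{t-1}\Sigma)^2\big]\le t\kappa^2s^2\,\Ex\nu_{t-1}^2 .
\]
Together with \eqref{eq:nu} this is the first assertion. In particular $\|q-\bar q\|_2\le C\beta^3/\sqrt t$.

\emph{Step 3.} Take $u_{t+1}=u$. Then $R_{t+1}=R-Ruu\T R/(1+q)$ and $R_{t+1}u=Ru/(1+q)$. Taking expectations in $I=R_{t+1}(I+\sum_{i\le t+1}u_iu_i\T)$ and using exchangeability,
\[
I=\bar R-\Ex\frac{Ruu\T R}{1+q}+(t+1)\,\Ex\frac{Ruu\T}{1+q}.
\]
Let $T=T_{t+1}(\bar R)$. By independence $\bar R\,\Gamma(\bar R)=\Ex[Ruu\T/(1+\bar q)]$. Subtracting $\bar RT^{-1}$ and multiplying by $T$ on the right,
\begin{equation}\label{eq:loo}
T-\bar R=-\Ex\frac{Ruu\T RT}{1+q}+(t+1)\,\Ex\frac{(\bar q-q)\,Ruu\T T}{(1+q)(1+\bar q)} .
\end{equation}
By Lemma~\ref{lem:fixed}, $(t+1)\Sigma/\beta\preceq T^{-1}\preceq I+(t+1)\Sigma$. The first inequality gives $T\Sigma T\preceq\beta T/t$. The second gives $R^{1/2}T^{-1}R^{1/2}\preceq(1+(t+1)\nu_t)I$, and so
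\[
R\Sigma R\preceq\nu_tR\preceq\nu_t(1+(t+1)\nu_t)\,T .
\]
By \eqref{eq:kappa} and \eqref{eq:nu}, every fixed $v$ therefore satisfies
\[
\|u\T Rv\|_4^2\le C\beta^{9/2}\,\frac{v\T Tv}t,\qquad\|u\T Tv\|_4^2\le\beta^{3/2}\,\frac{v\T Tv}t .
\]
Applying H\"older's inequality to \eqref{eq:loo} and using $T^3\preceq T$,
\[
|v\T(T-\bar R)v|\le\|u\T Rv\|_4\Big(\|u\T RTv\|_4+(t+1)\|u\T Tv\|_4\|q-\bar q\|_2\Big)\le\varepsilon\,v\T Tv,
\]
where $\varepsilon=C\beta^6/\sqrt t$. If $\varepsilon\le1/2$, then $d(\bar R,T_{t+1}(\bar R))\le2\varepsilon$, and the contraction gives $d(\bar R,B_{t+1})\le2\beta\varepsilon$. If $\varepsilon>1/2$, then $\|\bar R-B_{t+1}\|_{\rm op}\le1\le2\beta\varepsilon$.
\end{pf}

Adding the samples one at a time yields the following corollary.

\begin{corollary}\label{cor:up}
$\big|\Ex\log\det R_D^{-1}-F(D)\big|\le C\beta^7s\sqrt D$.
\end{corollary}

\begin{pf}
Let $\ell_t=\Ex\log(1+u\T B_tu)\in[0,s]$. Using $B_t$ as a competitor in $F(t+1)$, and $B_{t+1}$ in $F(t)$, we get $\ell_{t+1}\le F(t+1)-F(t)\le\ell_t$. Since $F(0)=0$, it follows that $F(D)$ is within $s$ of $\sum_{t=0}^{D-1}\ell_{t+1}$. On the other hand,
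\[
\Ex\log\det R_D^{-1}=\sum_{t=0}^{D-1}\Ex\log(1+u\T R_tu).
\]
By Lemma~\ref{lem:resolvent}, the term with index $t\ge1$ is within $C\beta^7s/\sqrt t$ of $\ell_{t+1}$. The term with $t=0$ is within $s$ of $\ell_1$. Now sum over $t$.
\end{pf}

We can now combine the two projections.

\begin{theorem}\label{thm:main}
Under \eqref{eq:kappa}, for all $n$, all $D\ge E\ge1$ and all $\lambda>0$,
\[
\Ex\big|\log\det(I+\hat K/\lambda)-\Phi_{E/D}\big|\le C\kappa^7(1+\tau)^8\sqrt E .
\]
\end{theorem}

\begin{pf}
Write $F_\eta$ for the function $F$ of the vector $u=\sqrt{\eta/(\lambda D)}\,z$. Inserting \eqref{eq:eta} into \eqref{eq:Phi} and exchanging the two minima,
\begin{equation}\label{eq:twostage}
\Phi_p=\min_{0<\eta\le1}\{E\psi_p(\eta)+F_\eta(D)\}.
\end{equation}
For this $u$ we have $s=\eta\tau p$, so $\beta\le\kappa(1+\tau)$ and $s\sqrt D\le\tau\sqrt E$. Corollary~\ref{cor:up} gives $|\Ex f(\eta)-F_\eta(D)|\le C\kappa^7(1+\tau)^8\sqrt E$ for every $\eta$. The same bound then holds for $|\Psi-\Phi_p|$, and Lemma~\ref{lem:down} completes the proof.
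\end{pf}

To recover the plot itself, let $\hat\mu$ be the empirical eigenvalue distribution of the $E\times E$ matrix $QZZ\T Q\T/E$, which has the same nonzero eigenvalues as $\hat K$. Then $L/E=\int\log(1+x/\lambda)\,d\hat\mu(x)$, and the mean of $\hat\mu$ has expectation $\tr K/E$. The laws on $[0,\infty)$ with mean at most a given constant form a weakly compact set. On this set the transform is continuous, and it is injective because its derivative in $\lambda$ gives the Stieltjes transform. Now let $E\to\infty$ with $\kappa$ and $\tr K/E$ bounded, and suppose $\Phi_p/E$ converges for every $\lambda$. It follows that $\hat\mu$ converges weakly in probability to the law whose transform is this limit.

By \eqref{eq:twostage} and Lemma~\ref{lem:fixed}, the prediction can be evaluated by a search over one scalar $\eta$ and the geometrically convergent iteration $B\leftarrow T_D(B)$.

\subsection{Gains from Down Projection}

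The natural benchmark is a Gaussian projection of the exact kernel space to $\R^E$, whose features are distributed as $\mathcal N(0,K)$. We will see that its prediction is $\Phi_0$. By \eqref{eq:eta} and \eqref{eq:J}, $\Phi_0=G(1)$, where
\begin{equation}\label{eq:G}
G(m)=\min_{0<\eta\le1}\big\{E(\eta-1-\log\eta)+\log\det(I+\eta mK/\lambda)\big\}
\end{equation}
is the Marchenko--Pastur value for the kernel $mK$. We define the \emph{deficiency} of a CRAFTMap as $\delta(p)=(\Phi_0-\Phi_p)/E$.

\begin{theorem}\label{thm:gain}
Under \eqref{eq:kappa}, for every $\lambda>0$ and $0\le p\le p'\le1$,
\[
0\le\delta(p)\le\frac{\kappa\tau^2p}2,\qquad\delta(p')\ge\delta(p)+\frac{(p'-p)\,\delta(p)^2}{16\kappa(1+\tau)^2}.
\]
\end{theorem}

\begin{pf}
Let $B\preceq I$ attain $\Phi_p$, let $Y=1+z\T Bz/(\lambda E)$, and let $y\in[1,\Ex Y]$ attain \eqref{eq:hs}. By \eqref{eq:quad}, $\Var Y\le\kappa\tau^2$ and $\Ex Y^2\le\kappa(1+\tau)^2$. Put $w=Y/y-1$ and $\xi=(Y-y)/\max(Y,y)$. For $a\in[0,1]$ we have $\varphi_a(w)=\int_0^1w/(1+atw)\,dt$, and hence
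\[
-\partial_a\varphi_a(w)=\int_0^1\frac{tw^2}{(1+atw)^2}\,dt\ge\frac{\xi^2}2 .
\]
Using the same $B$ and $y$ as competitors for $\Phi_{p'}$ gives
\begin{equation}\label{eq:xi}
\delta(p')-\delta(p)\ge(p'-p)\,\Ex\xi^2/2 .
\end{equation}
In particular $\delta$ is nondecreasing, so $\delta\ge\delta(0)=0$. Using $B$ as a competitor for $\Phi_0$ gives
\begin{equation}\label{eq:amgm}
\delta(p)\le\log\Ex Y-\log M_p(Y).
\end{equation}
Since $M_p\ge M_1$ and the logarithm is $1$-Lipschitz on $[1,\infty)$,
\[
\delta(p)\le\log\Ex Y-\Ex\log Y\le2\,\Ex|Y-y|\le2\|\xi\|_2\sqrt{2\,\Ex Y^2}.
\]
With \eqref{eq:xi} this proves the second assertion.

For the first, the function $x\mapsto\varphi_p(x/y-1)$ has second derivative $-p/(px+(1-p)y)^2\ge-p$ on $[1,\infty)$. Expanding it about $\Ex Y$ and using $\varphi_p\ge\varphi_1$,
\[
\log M_p(Y)\ge\log y+\varphi_p(\Ex Y/y-1)-\tfrac p2\Var Y\ge\log\Ex Y-\tfrac p2\Var Y .
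\]
Now apply \eqref{eq:amgm}.
\end{pf}

If $z\sim\mathcal N(0,K)$, the law of $QZ$ does not depend on $D$. Letting $D\to\infty$ in Theorems~\ref{thm:main} and~\ref{thm:gain} confirms that $\Phi_0$ is the prediction for the benchmark. For general features, with $\kappa$ and $\tau$ bounded, increasing $D$ never lowers $\Ex L$ by more than $O(\sqrt E)$. Moreover, if the ordinary map falls short of the benchmark by a positive multiple of $E$, then every fixed ratio $D/E>1$ recovers a positive multiple of $E$.

As an example, take the cluster \eqref{eq:cluster} with $r,\rho,\lambda,p$ fixed and $n/E\to\alpha>0$. For each $\eta$ the minimizer in \eqref{eq:twostage} is unique, and hence invariant under permutations of the points. So we may take $B=b\Pi+b'(I-\Pi)$. The contribution of $b'$ is nonnegative, and is $O(\log n)$ for $b'=1/n$. Therefore
\[
\frac{\Phi_p}E\longrightarrow\min_{0<b\le1}\big\{\log M_p(1+\alpha bV/\lambda)+\alpha(b-1-\log b)\big\}.
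\]
For $r\ge2$ and $0<\rho<1$ the variable $V$ is not constant, so the limiting deficiency is positive for every $p>0$. By contrast, orthogonal points with kernel $(1-\rho^r)I$ give the same formula with $V$ replaced by its mean, and have no limiting deficiency. The two kernels differ by a matrix of rank one. Thus the bulk spectrum of $K$ does not tell us whether down projection will help.

\section{Choosing the Up-Projection Dimension}

In this section $z$ is the product feature with Gaussian weights. This also covers $(\ip xy+c)^r$ if we append the coordinate $\sqrt c$ to every point. Theorem~\ref{thm:gain} shows that the deficiency is small when $D/E\gg3^r$. We now find the correct rate, using estimates that are uniform in $r$. Let $W=W_1=\prod_{j=1}^rg_j^2$ and
\[
m(s)=\Ex\frac W{1+sW}.
\]

\begin{lemma}\label{lem:concave}
For every data set, every $A\succeq0$ and every concave $\theta:[0,\infty)\to[0,\infty)$, we have $\Ex\theta(z\T Az)\ge\Ex\theta(W\tr(AK))$. Consequently, for all $D$ and $\lambda$,
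\[
\Ex\log\det(I+K_D/\lambda)\ge\log\det\big(I+m(s)K/\lambda\big),\qquad s=\frac{\tr K}{\lambda D}.
\]
\end{lemma}

\begin{pf}
The variable $z\T Az$ is a positive semidefinite quadratic form in $\omega_1\otimes\dots\otimes\omega_r$. Given $\omega_1,\dots,\omega_{r-1}$, it equals $\sum_kc_k\gamma_k^2$ with $c_k\ge0$ and independent standard normal $\gamma_k$. By concavity, $\Ex\theta(\sum_kc_k\gamma_k^2)\ge\Ex\theta(g_r^2\sum_kc_k)$. Now $\sum_kc_k$ is a positive semidefinite quadratic form in $\omega_1\otimes\dots\otimes\omega_{r-1}$ with the same mean, and $x\mapsto\Ex\theta(g_r^2x)$ is concave. The first claim follows by induction.

For the second, take $u=z/\sqrt{\lambda D}$ and $q=u\T R_{D-1}u$. Conditionally on $R_{D-1}$, apply the first claim with $\theta(x)=x/(1+x)$. Since $\tr(\Sigma R_D)\le\tr(\Sigma R_{D-1})\le s$,
\[
\Ex\tr(I-R_D)=\sum_{i\le D}\Ex u_i\T R_Du_i=D\,\Ex\frac q{1+q}\ge D\,m(s)\,\Ex\tr(\Sigma R_D).
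\]
We also have $\log\det R_D^{-1}=\tr(I-R_D)+J(R_D)$ and $D\Sigma=K/\lambda$. Hence
\[
\Ex\log\det R_D^{-1}\ge\Ex\big[\tr\big(m(s)KR_D/\lambda\big)+J(R_D)\big],
\]
and \eqref{eq:J} completes the proof.
\end{pf}

\begin{lemma}\label{lem:clt}
Let $r\to\infty$, with $0\le1-\rho=o(r^{-1/2})$ and $(\log a-hr)/(\sigma\sqrt r)\to\zeta\in[-\infty,\infty]$. Then both $\Ex\min(W_\rho,a)$ and $m(1/a)$ tend to $\cdf(\zeta)$.
\end{lemma}

\begin{pf}
Let $\tilde\Ex$ denote expectation under the probability measure with density $W_\rho$. Under this measure $\log W_\rho$ is a sum of $r$ independent terms, each with $k$th moment $\Ex[w\log^kw]$, where $w=\rho g_1^2+1-\rho$. For $\rho=1$ each term is the logarithm of a $\chi^2_3$ variable, which has mean $h$ and variance $\sigma^2$. For general $\rho$, convexity of $x\log x$ and the identity $\Ex\log g_1^2=h-2$ give
\[
h\ge\Ex[w\log w]\ge h+(1-\rho)\,\Ex\big[(1+\log g_1^2)(1-g_1^2)\big]=h-2(1-\rho).
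\]
So the mean of the sum is $hr+o(\sqrt r)$. By dominated convergence, the variance of each term tends to $\sigma^2$ and its third absolute moment stays bounded. By Lyapunov's theorem, $(\log W_\rho-hr)/(\sigma\sqrt r)$ is asymptotically standard normal. It remains to write $\Ex\min(W_\rho,a)=\tilde\Ex\min(1,a/W_\rho)$ and, taking $\rho=1$, $m(1/a)=\tilde\Ex[1/(1+W/a)]$.
\end{pf}

A first consequence concerns the up projection alone. It lowers the number of features that suffice in~\cite{camano} from $O(3^rn)$ to $e^{hr+O(\sqrt r)}n$.

\begin{corollary}\label{cor:injection}
Let $r\to\infty$ with $(\log(D/n)-hr)/(\sigma\sqrt r)\to\zeta$. For every $\varepsilon>0$ we have $K_D\succeq(\cdf(\zeta)-\varepsilon)K$ with probability tending to one, uniformly over sets of $n$ points.
\end{corollary}

\begin{pf}
Let $a=D/(nr)$ and $\chi(x)=\min(x^2,a)$. If $v\T Kv=1$, then Lemmas~\ref{lem:concave} and~\ref{lem:clt} give $\Ex\chi(\ip zv)\ge\Ex\min(W,a)\to\cdf(\zeta)$. The supremum of $\Ex\chi(\ip zv)-D^{-1}\sum_i\chi(\ip{z_i}v)$ over $v\T Kv\le1$ is nonnegative. By symmetrization and contraction, its mean is at most $4\sqrt{an/D}=4/\sqrt r$. Apply Markov's inequality and $x^2\ge\chi(x)$.
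\end{pf}

For the full CRAFTMap the relevant ratio is $D/E$, whatever the number of points.

\begin{theorem}\label{thm:threshold}
For every data set and all $r$, $D\ge E$ and $\lambda$,
\begin{equation}\label{eq:lower}
\Ex L\ge G\big(m(\tau E/D)\big)-C(1+\tau)\sqrt E .
\end{equation}
Now let $r,E\to\infty$ at any relative rate, with $\tau>0$ fixed and
\[
\frac{\log(D/E)-hr}{\sigma\sqrt r}\to\zeta\in[-\infty,\infty].
\]
Then $\Ex L\ge G(\cdf(\zeta))-o(E)$ uniformly over data sets. For the cluster \eqref{eq:cluster} with $\rho=1-r^{-2/3}$ and any $n$,
\[
\Ex\big|L-G(\cdf(\zeta))\big|=o(E).
\]
\end{theorem}

\begin{pf}
Apply Lemma~\ref{lem:concave} with $\lambda/\eta$ in place of $\lambda$. Since $m$ is decreasing, $\Ex f(\eta)\ge\log\det(I+\eta\,m(\tau p)K/\lambda)$ for $\eta\le1$. With $\psi_p\ge\psi_0$ this gives $\Psi\ge G(m(\tau p))$, and Lemma~\ref{lem:down} yields \eqref{eq:lower}. By \eqref{eq:G}, $G$ is nondecreasing and $\tau E$-Lipschitz. Lemma~\ref{lem:clt} therefore gives $\Psi\ge G(\cdf(\zeta))-o(E)$, uniformly over data sets. By Lemma~\ref{lem:down}, it remains to prove the reverse inequality for the cluster.

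Let $Y_i=|z_i|^2/n$ and $a=r/p$. Since $\tr K=n$, the vectors $u_i=\sqrt{\eta/(\lambda D)}\,z_i$ have $|u_i|^2=\eta\tau pY_i$. Let $S$ be the sum of $u_iu_i\T$ over the indices with $Y_i\le a$. Adding the remaining terms one at a time,
\[
f(\eta)\le n\log(1+\tr S/n)+\sum_{i:\,Y_i>a}\log(1+\tau pY_i).
\]
The function $\log(1+\tau px)/x$ is decreasing and $\Ex Y_i=1$. So the last sum has mean at most
\[
D\log(1+\tau pa)/a=E\log(1+\tau r)/r=o(E).
\]
The conditional mean of $Y_1$ given $g_1,\dots,g_r$ is $W_\rho$, so
\[
\Ex\tr S/n\le(\eta/\lambda)\,\Ex\min(Y_1,a)\le(\eta/\lambda)\,\Ex\min(W_\rho,a).
\]
Put $m'=\Ex\min(W_\rho,a)/(1-\rho^r)$. As $\rho^r\to0$, Lemma~\ref{lem:clt} gives $m'\to\cdf(\zeta)$. Jensen's inequality and $K\succeq(1-\rho^r)I$ now show that
\[
\Ex f(\eta)\le\log\det(I+\eta m'K/\lambda)+o(E),
\]
uniformly in $\eta\le1$. If $\zeta>-\infty$, then $p\to0$, and \eqref{eq:psi} gives $\Psi\le G(m')+o(E)=G(\cdf(\zeta))+o(E)$. If $\zeta=-\infty$, the choice $\eta=1$ gives $\Psi\le m'\tau E+o(E)=o(E)$, while $G(0)=0$.
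\end{pf}

For this cluster with $n=E$, the ratio $G(m)/E$ tends to $\min_\eta\{\psi_0(\eta)+\log(1+\eta m\tau)\}$, which is strictly increasing in $m$. Passing to subsequences, we conclude that CRAFTMaps come within $o(E)$ of the Gaussian benchmark on all data sets if and only if
\[
\frac{\log(D/E)-hr}{\sqrt r}\to+\infty .
\]
In particular, the ratio $D/E=c^r$ suffices when $c>e^h=2.074\ldots$ When $c<e^h$, the value of $L$ on the cluster is a vanishing fraction of the benchmark.

\section{Conclusions and Future Work}

We have computed the spectrum of a CRAFTMap on an arbitrary data set, and thereby explained the rank improvement observed in~\cite{hamid}. Up and down projection replace a geometric mean by a Hal\'asz--Sz\'ekely mean, which increases to the arithmetic mean as $D/E$ grows. With Gaussian weights, the ratio needed at high degree is $e^{hr}$, with a normal transition profile.

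Our proofs require independent features and a uniformly random orthogonal $Q$. They do not cover tensor sketching~\cite{pham} or the Hadamard transforms used for speed in~\cite{hamid}, although we expect the same formula for a Hadamard down projection. The powers of $\kappa$ and $\tau$ in Theorem~\ref{thm:main} have not been optimized, and improving them would make the bound informative at practical sizes. It would also be useful to extend the formula from the spectrum to the test error of a least squares classifier.

\end{document}
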